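\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,natbib,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\LTLf}{\textsc{ltl}$_f$\xspace}
\newcommand{\DFA}{\textsc{dfa}\xspace}
\newcommand{\DFAs}{\textsc{dfa}s\xspace}
\newcommand{\Dom}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\tier}{\mathrm{tier}}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\grd}{\mathrm{grd}}
\newcommand{\rat}{\mathrm{rat}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\mathit{#1}}

\title{\LTLf Expected-Tier Synthesis for Multi-Tier Goals\\ in Stochastic Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

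\begin{abstract}
A multi-tier goal is a chain of $n$ increasingly demanding \LTLf objectives. The adaptive synthesis technique proposed for such goals examines only two objectives at a time. We ask how much of this economy survives when environment reactions have known probabilities and the agent maximizes the expected number of satisfied objectives. Let $N$ bound the size of the explicit domain and of each objective and its automaton. For deterministic planners that enforce the best initial guarantee, the time needed to come within a factor $1+\eps$ of the optimum is $N^{\Theta(1+\ln(1+\eps n)/\eps)}$. If the best guarantee must be enforced after every history, the time is $N^{\Theta(1+n/(1+\eps))}$. Both exponents are tight up to absolute constant factors for all $n$ and all rational $\eps>0$, and the lower bounds need no complexity-theoretic assumption. In particular, pairs of objectives yield ratio $O(\log n)$ in the first setting, and no deterministic polynomial-time planner achieves $o(\log n)$. In the second setting none achieves $o(n)$.
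\end{abstract}

\section{Introduction}

Agents in uncertain environments often cannot be sure of completing all their tasks. Work on planning and reactive synthesis has therefore turned to strategies that accomplish as much as circumstances allow, through best-effort synthesis \citep{ADR21} or through optimization over sets of objectives \citep{CSTZ26,WSA26}. \citet{DPZ25} study the case in which the objectives, written in Linear Temporal Logic on finite traces (\LTLf), form a chain, called a \emph{multi-tier goal}. Their \emph{adaptive strategies} always enforce the highest enforceable objective, and aim at the highest one that a cooperative environment could add to it. Because the objectives are nested, two of them describe what is certain and what is possible. Accordingly, the proposed technique solves games for pairs of objectives and never builds the product of all $n$ automata.

Knowing what is possible does not tell us what is likely. If reactions have probabilities, a natural reading of ``as many objectives as possible'' is the \emph{expected tier}, i.e., the expected number of satisfied objectives. This can be maximized with known methods. It is a special case of the problem of \citet{LRF23}, and \citet{AK16} maximize expected quality, also under an almost-sure threshold, for a multi-valued temporal logic. Both methods build the full product, which has $N^{O(n)}$ states for components of size $N$. This leads to our question: \emph{how much of the expected tier can be secured by looking at a few tiers at a time, and can any other use of the nesting do better?}

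We answer it for two classes of strategies. \emph{Guarded} strategies enforce the highest objective that is enforceable initially, as in beyond worst-case synthesis \citep{BFRR14}. \emph{Ratcheting} strategies do so after every history. The latter requirement is part of adaptivity, and it also appears in worst-case cooperative optimal strategies \citep{BPRS16} and in incremental max-observation synthesis \citep{CSTZ26}. For deterministic planners that receive the domain and the automata explicitly, we obtain the following (Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}).

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Strategies & Time for ratio $1+\eps$ & Time for ratio $2$ & Best ratio in polynomial time\\
\hline
Guarded & $N^{\Theta(1+\ln(1+\eps n)/\eps)}$ & $N^{\Theta(\log n)}$ & $\Theta(\log n)$\\
Ratcheting & $N^{\Theta(1+n/(1+\eps))}$ & $N^{\Theta(n)}$ & $\Theta(n)$\\
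\hline
\end{tabular}
\end{center}

The algorithms are simple: they select some tiers and solve the product of those. Geometric rounding and the harmonic bound behind them are familiar from single-price auctions \citep{GHW01}. The main contribution is the matching lower bounds. They show that selecting tiers is optimal at every accuracy, up to a constant factor in the exponent. They are unconditional, and they hold even if reactions are uniformly distributed and the planner only has to compete with adaptive strategies.

These proofs draw on several classical ideas. Automata can jointly check a computation \citep{Koz77}, hierarchy theorems turn such simulations into bounds on exponents \citep{AIK84,SW15}, and random moves with a probabilistic clock can replace an adversary \citep{Gil77,Con89}. For unrelated automata, it is also known to be \textsc{pspace}-hard to approximate how many accept a common word \citep{CFLS95}. Nesting is an obstacle to all these reductions. A high tier must imply every lower one, although each automaton has room for only a small part of the check. We overcome this with Reed--Solomon fingerprints at many resolutions, where each tier shares fine checks with nearby tiers and coarse checks with distant ones. To our knowledge, no approximation bounds in terms of the number of tiers were known for this problem.

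\section{Preliminaries}

\paragraph{\LTLf.} Formulas are built from a set of fluents with Boolean connectives, $\Next$ (strong next) and $\mathcal U$ (until), and are interpreted on finite nonempty traces. As usual, $\Diamond$ and $\Box$ mean ``eventually'' and ``always''. Every formula has an equivalent deterministic finite automaton (\DFA) \citep{DV13}.

\paragraph{Stochastic Planning Domains.} A domain $\Dom$ has a finite set $S$ of states, each a set of fluents, and an initial state $s_0$. Each state offers at least one agent action, and each action admits at least one environment reaction. An action and a reaction determine the next state, and distinct reactions lead to distinct states. To this model of \citet{DPZ25} we add positive rational probabilities on the reactions to each action in each state. The domain is \emph{uniform} if all these distributions are uniform. When we let several reactions lead to one state, we mean copies of it, distinguished by auxiliary fluents. A \emph{sink} is a state whose only successor is itself. A domain is \emph{acyclic} if its only cycles are the loops at sinks.

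\paragraph{Strategies.} A \emph{history} is a finite legal trace from $s_0$. A \emph{strategy} $\sigma$ maps each history to an available action or to $\bot$, which ends the execution. Its \emph{plays} are the maximal legal traces consistent with it. For $h$ consistent with $\sigma$, we say that $\sigma$ is \emph{winning} for $\varphi$ from $h$ if all its plays extending $h$ are finite and satisfy $\varphi$. It is \emph{pending} if some, but not all, of these plays are finite and satisfy $\varphi$. An objective is \emph{enforceable} at $h$ if some strategy is winning for it from $h$.

\paragraph{Multi-Tier Goals.} A multi-tier goal is a sequence $\langle\varphi_1,\dots,\varphi_n\rangle$ of \LTLf objectives such that every history satisfying $\varphi_{i+1}$ satisfies $\varphi_i$. Let $\ell(h)$ be the largest $i$ such that $\varphi_i$ is enforceable at $h$, or $0$ if there is none. Any requirement to win $\varphi_0$ is void.

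A strategy $\sigma$ is \emph{adaptive} \citep[Definition~4]{DPZ25} if two conditions hold at each history $h$ consistent with it. First, $\sigma$ is winning for $\varphi_{\ell(h)}$ from $h$. Second, let $k>\ell(h)$ be the largest index, if any, such that some strategy winning for $\varphi_{\ell(h)}$ is pending for $\varphi_k$ from $h$. Then $\sigma(h)$ must be the choice of some strategy pending for $\varphi_k$ from $h$. Our proofs use the definitions of that paper, but none of its results.

\paragraph{Standard Results.} We rely on three facts.
\begin{itemize}
\item Solving the reachability game on the product of $\Dom$ and a \DFA for $\varphi_i$ takes polynomial time. It yields the product states at which $\varphi_i$ is enforceable, and a positional strategy $\kappa_i$ that wins from all of them \citep{DR18}.
\item In a finite Markov decision process (MDP), the maximal probability of reaching a target and a deterministic memoryless policy attaining it are computable in polynomial time \citep[Section~10.6]{BK08}.
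\item For every integer $K\ge2$, some language is decidable by a multitape Turing machine in time $O(z^K)$ on inputs of length $z$, but not in time $O(z^{K-1})$ \citep{HS66}.
\end{itemize}

\section{Expected-Tier Synthesis for Multi-Tier Goals}

The \emph{tier} of a finite play is the number of objectives it satisfies. Infinite plays have tier $0$. We write $U(\sigma)=\mathbb E_\sigma[\tier]$.

\begin{definition}[Guarded and Ratcheting Strategies]
A strategy is \emph{guarded} if it is winning for $\varphi_{\ell(s_0)}$ from $s_0$. It is \emph{ratcheting} if it is winning for $\varphi_{\ell(h)}$ from every history $h$ consistent with it. We denote these classes by $\grd$ and $\rat$.
\end{definition}

Adaptive strategies are ratcheting, and ratcheting strategies are guarded. We also use the following sufficient condition, in which the strategy itself witnesses the second condition of adaptivity.
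\begin{itemize}
\item[$(*)$] A ratcheting strategy is adaptive if, from every history consistent with it, one of its plays attains the highest tier attained by any continuation of that history.
\end{itemize}

An \emph{instance} consists of an explicitly listed domain, a multi-tier goal, and for each objective a \DFA over $S$ that decides it on histories.\footnote{One may insist on automata that are correct on all traces. Conjoining each objective with an \LTLf description of the legal state sequences achieves this at polynomial cost.} Throughout, $N\ge2$ is the largest encoding length of the domain, an objective, or a \DFA. We thus set aside the cost of translating formulas into automata, in order to isolate the cost of combining tiers.

\begin{definition}[Planner]
A \emph{planner} is a deterministic multitape Turing machine that receives an instance and then alternately outputs a choice and reads the next state. Its \emph{delay} is the longest time it spends on one choice, with all preprocessing charged to the first. It has \emph{ratio} $\rho$ for a class $\C$ if, on every instance, it plays some $\sigma\in\C$ such that $\rho\,U(\sigma)\ge U(\tau)$ for all $\tau\in\C$.
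\end{definition}

A planner need not write down its strategy, so the lower bounds below are not caused by output size. Let $e_\C(n,\eps)$ be the infimum of all $e\ge1$ such that some planner has ratio $1+\eps$ for $\C$ and delay $O(N^e)$ on $n$-tier instances. The constant in $O(N^e)$ may depend on $n$ and $\eps$. Define
\[
E_\grd=1+\frac{\ln(1+\eps n)}{\eps},\qquad E_\rat=1+\frac{n}{1+\eps}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$, all rational $\eps>0$, and $\C\in\{\grd,\rat\}$,
\[
c_1E_\C\ \le\ e_\C(n,\eps)\ \le\ c_2E_\C .
\]
The lower bounds hold on uniform domains, even if the ratio is measured only against adaptive strategies. The one for $\grd$ holds even if the planner may play an arbitrary strategy.
\end{theorem}

\begin{corollary}\label{cor:poly}
Among planners with delay polynomial in $n$ and $N$, ratio $O(\log n)$ is achievable for $\grd$ and ratio $o(\log n)$ is not. For $\rat$, ratio $O(n)$ is achievable and ratio $o(n)$ is not.
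\end{corollary}

We prove the upper bounds in Section~\ref{sec:technique} and the lower bounds in Section~\ref{sec:lower}.

\section{Illustration Example}

A courier robot carries $n\ge3$ parcels, and $\varphi_i$ says that it eventually delivers at least $i$ of them. It must commit to one of three routes.
\begin{itemize}
\item Route A delivers at least $i$ parcels with probability $1/(2i)$, for $1\le i\le n$.
\item Route B delivers one parcel with probability $0.6$, and none otherwise.
\item Route C ends in a breakdown with probability $1/2$, and otherwise reaches a hub. There the robot either delivers exactly one parcel for certain, or takes a shortcut that delivers $n-1$ parcels with probability $0.9$ and none otherwise.
\end{itemize}

Nothing is enforceable initially. Adaptive strategies take route A, since it alone can satisfy $\varphi_n$. They would still do so if its chances of delivering anything were made arbitrarily small.

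A guarded strategy can take route C and the shortcut, with expected tier $0.45(n-1)$. A ratcheting strategy gets only $1/2$ from this route, because $\varphi_1$ becomes enforceable at the hub.

Routes A and B show what is lost by viewing tiers separately. Suppose we score a route by $\max_j j\Pr[\varphi_j]$. Then B scores $0.6$ and A scores $0.5$, although A has expected tier $H_n/2$, where $H_n=\sum_{j\le n}1/j$. The value of A is spread evenly over about $\log n$ scales. Here one could simply evaluate both routes. Our lower bound uses a similar distribution in a domain where it is provably expensive to find a strategy that succeeds on many scales together.

\section{Building Blocks}

We first show how to optimize with respect to selected tiers. For $J\subseteq\{1,\dots,n\}$, let $\lfloor i\rfloor_J$ be the largest element of $J\cup\{0\}$ that is at most $i$. By nesting, the automata indexed by $J$ determine $\lfloor\tier\rfloor_J$.

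For $I\subseteq\{1,\dots,n\}$, let $\ell_I(h)=\lfloor\ell(h)\rfloor_I$. This is the largest index in $I$ whose objective is enforceable at $h$. A strategy \emph{protects} $I$ if it is winning for $\varphi_{\ell_I(h)}$ from every history $h$ consistent with it. The guarded strategies are those protecting $I_0=\{\ell(s_0)\}\setminus\{0\}$. Ratcheting strategies protect every $I$.

The \emph{fallback} $\kappa_I$ plays $\kappa_{\ell_I(h)}$ at $h$, and stops if $\ell_I(h)=0$. Started at any $h$, it wins $\varphi_{\ell_I(h)}$. Indeed, $\kappa_i$ keeps $\varphi_i$ enforceable, so $\ell_I$ never decreases. An infinite play would eventually follow a single winning strategy $\kappa_i$, which is impossible. A finite play ends by satisfying the current objective, and hence all lower ones.

Call a choice at $h$ \emph{safe} in each of three cases: $\ell_I(h)=0$; the choice is $\bot$ and $h$ satisfies $\varphi_{\ell_I(h)}$; or the choice is an action after which $\varphi_{\ell_I(h)}$ is enforceable for every reaction. The choice of $\kappa_I$ is always safe. Algorithm~\ref{alg:protect} optimizes over safe choices and then falls back, following the scheme of \citet{BFRR14}.

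\begin{algorithm}[ht]
\caption{$\textsc{Protect}(I,J,\eta)$}\label{alg:protect}
\begin{algorithmic}[1]
\REQUIRE An instance, sets $I,J\subseteq\{1,\dots,n\}$, and a rational $\eta\in(0,1)$
\STATE Build the product of $\Dom$ and the \DFAs indexed by $I\cup J$. Let $Z$ be its number of states.
\STATE Keep only the safe choices. Give reward $\lfloor\tier\rfloor_J$ on stopping, and $0$ to infinite plays.
\STATE Compute the optimal expected reward $V$ and a memoryless optimal policy $\mu$.
\STATE Let $q$ be the least reaction probability, $\xi=q^Z$, and $M=\lceil n/(\eta\xi^2)\rceil$.
\STATE \textbf{Return} $V$ and the strategy $\sigma$ that follows $\mu$ for $MZ$ choices and $\kappa_I$ afterwards.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:protect}
The returned strategy $\sigma$ protects $I$ and has $\mathbb E_\sigma\lfloor\tier\rfloor_J\ge(1-\eta)V$. Every $\tau$ protecting $I$ has $\mathbb E_\tau\lfloor\tier\rfloor_J\le V$. The algorithm and each choice of $\sigma$ take time $N^{O(1+|I\cup J|)}$ times a polynomial in $n$ and the encoding length of $\eta$.
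\end{lemma}

\begin{proof}
Safety and rewards depend only on the product state. Line~3 is a reachability problem, in which stopping with reward $i$ leads to the target with probability $i/n$. A strategy protecting $I$ makes only safe choices, so its expected reward is at most $V$.

Safe actions never decrease $\ell_I$. Every play of $\sigma$ either stops safely or is handed to $\kappa_I$. Hence $\sigma$ protects $I$.

From any state where $\mu$ can eventually stop, it stops within $Z$ choices with probability at least $\xi$. So the probability that $\mu$ stops, but not within $MZ$ choices, is at most $(1-\xi)^M\le1/(M\xi)$. Truncation therefore loses at most $n/(M\xi)\le\eta\xi$. If $V>0$, then $\mu$ reaches a positive reward along some path of fewer than $Z$ actions, so $V\ge\xi$ and the loss is at most $\eta V$. If $V=0$, there is nothing to prove.

Finally, $Z\le N^{1+|I\cup J|}$ and $q\ge2^{-N}$, so the step counter has $O(ZN+\log(n/\eta))$ bits.
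\end{proof}

The next lemma tells us which tiers to select.

\begin{lemma}\label{lem:grid}
One can compute, in time polynomial in $n$ and the encoding length of $\eps$, a family $\J$ of at most $n$ subsets of $\{1,\dots,n\}$, each of size at most $12E_\grd$, such that
\[
i\le\Bigl(1+\frac\eps2\Bigr)\frac1{|\J|}\sum_{J\in\J}\lfloor i\rfloor_J\qquad(0\le i\le n).
\]
\end{lemma}

\begin{proof}
Suppose $\eps<2$. Put $g_1=1$ and $g_{j+1}=\lfloor(1+\eps/2)g_j\rfloor+1$. Let $\J$ contain the single set $J=\{g_j:g_j\le n\}$. If $g_j\le i<g_{j+1}$, then $i\le(1+\eps/2)g_j$, as required. Averaging the bounds $g_{j+1}\ge g_j+1$ and $g_{j+1}\ge(1+\eps/2)g_j$ gives
\[
g_{j+1}+2/\eps\ge(1+\eps/4)(g_j+2/\eps).
\]
Thus $(1+\eps/4)^{|J|-1}\le1+\eps n/2$. Since $\ln(1+\eps/4)\ge\eps/8$, we get $|J|\le8E_\grd$.

Suppose $\eps\ge2$, and let $r=\lfloor(2+\eps)/4\rfloor\ge\max\{1,\eps/8\}$. There are $m\le\log_2(2n)\le\frac32\ln(1+\eps n)$ powers of two in $\{1,\dots,n\}$. Partition them into at most $r$ nonempty sets of size at most $\lceil m/r\rceil\le12E_\grd$. For every $i$, one of these sets has $\lfloor i\rfloor_J\ge i/2$. The claim follows from $2|\J|\le1+\eps/2$.
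\end{proof}

\section{Synthesis Technique}\label{sec:technique}

Let $\eta=\eps/(2+2\eps)$, so that $(1+\eps/2)/(1-\eta)=1+\eps$.

The \emph{guarded planner} calls $\textsc{Protect}(I_0,J,\eta)$ for every $J\in\J$ and plays the strategy returned with the largest value.

The \emph{ratcheting planner} sets $k=\lceil n/(1+\eps/2)\rceil$ and calls $\textsc{Protect}(I,I,\eta)$ for $I=\{1,\dots,k\}$. It follows the returned strategy until $\varphi_k$ becomes enforceable, and then switches to $\kappa_{\{1,\dots,n\}}$. To execute this fallback it runs all $n$ automata side by side, without building their product.

\begin{theorem}\label{thm:upper}
For $\C\in\{\grd,\rat\}$, the corresponding planner has ratio $1+\eps$. Its delay is $N^{O(E_\C)}$ times a polynomial in $n$ and the encoding length of $\eps$. Moreover, for every rational $\eta\in(0,1)$, ratio $H_n/(1-\eta)$ for $\grd$ is achieved by $n$ calls to \textsc{Protect}, each involving at most two objectives.
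\end{theorem}

\begin{proof}
The delays follow from Lemmas~\ref{lem:protect} and~\ref{lem:grid}.

Let $\sigma$ be the strategy of the guarded planner and $V$ its returned value. Then $\sigma$ is guarded, and the two lemmas give $U(\tau)\le(1+\eps/2)V\le(1+\eps)U(\sigma)$ for every guarded $\tau$.

Now let $\sigma$ be the strategy of the ratcheting planner, and let $\sigma_0$ and $V$ be returned by its call. At a history $h$ before the switch, $\ell(h)=\ell_I(h)<k$. Each play of $\sigma$ extending $h$ is either a play of $\sigma_0$, or switches and ends with tier at least $k$. So $\sigma$ wins $\varphi_{\ell(h)}$ from $h$. From the switch onwards, the fallback ensures the same. Hence $\sigma$ is ratcheting. Switching cannot lower the expectation of $\lfloor\tier\rfloor_I=\min\{\tier,k\}$, so $U(\sigma)\ge(1-\eta)V$. Every ratcheting $\tau$ protects $I$, and therefore $U(\tau)\le(n/k)V\le(1+\eps)U(\sigma)$.

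For the last claim, let $V_j$ be the value of $\textsc{Protect}(I_0,\{j\},\eta)$. Since $i=\sum_j\lfloor i\rfloor_{\{j\}}/j$, every guarded $\tau$ has $U(\tau)\le H_n\max_jV_j$. It suffices to play the strategy with the largest $V_j$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix $n$ and $\eps$. In this section, multiplicative constants may depend on them, but constants in exponents are absolute unless stated otherwise. We first show that a multi-tier goal with small automata can force a near-optimal agent to copy long words correctly. We then use correct copying to verify a computation.

\subsection{Copy Tests}

\begin{definition}[Copy Test]
A \emph{copy test of width $D$} is a uniform domain $\Q$ with a sink $\fl{exit}$ and fluents $u$, $v$, $\fl{link}$, subject to the following conditions.
\begin{itemize}
\item Some states other than $\fl{exit}$ carry a position in $\{1,\dots,D\}$. Along every infinite legal trace, these states occur in runs of $D$ consecutive states with positions $1,\dots,D$, called \emph{blocks}.
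\item The fluent $\fl{link}$ can hold only in the first state of a block, and only if the preceding block began exactly $D+1$ steps earlier. A block is \emph{linked} if $\fl{link}$ holds in its first state.
\end{itemize}
Along a block $X$, the fluents $u$ and $v$ spell words $u(X),v(X)\in\{0,1\}^D$. A history that has reached $\fl{exit}$ \emph{passes} if $u(X')=v(X)$ for every linked block $X'$ and its predecessor $X$.
\end{definition}

Let $\pass(\sigma)$ be the probability that $\sigma$ reaches $\fl{exit}$ with a passing history. We call $\sigma$ \emph{perfect} if $\pass(\sigma)=1$. We write $|\Q|$ for the encoding length of $\Q$. We will attach further states after $\fl{exit}$; these carry no position and falsify $\fl{link}$.

\begin{lemma}\label{lem:finger}
Fix $k,m\ge1$. For every copy test $\Q$ of sufficiently large width $D$, there are \LTLf formulas $\psi_1,\dots,\psi_m$ of size polynomial in $D$ with the following properties on histories that have reached $\fl{exit}$.
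\begin{enumerate}
\item A passing history satisfies all of them.
\item Any other history satisfies fewer than $k$ of them.
\item Each is decided by a \DFA with $O(2^{2D/k})$ states.
\end{enumerate}
The formulas and automata are computable in time polynomial in $|\Q|\,2^{D/k}$.
\end{lemma}

\begin{proof}
Let $w=\lceil D/k\rceil$, with $D$ large enough that $2^w\ge m$. Pad a $D$-bit word with zeros and read it as a polynomial of degree less than $k$ over $\mathrm{GF}(2^w)$. Let $F_j$ evaluate this polynomial at the $j$-th of $m$ distinct field elements. Define
\[
\psi_j=\Box\Bigl(\Next^{D+1}\fl{link}\supset
\bigl[F_j(v,\Next v,\dots,\Next^{D-1}v)=F_j(\Next^{D+1}u,\dots,\Next^{2D}u)\bigr]\Bigr).
\]
Since $F_j$ is linear over $\mathrm{GF}(2)$, the bracket is a conjunction of $w$ parity conditions, each with a formula of polynomial size. Property~1 is immediate. Property~2 follows by considering one incorrectly copied block, because distinct polynomials of degree less than $k$ agree at fewer than $k$ points.

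The automaton has two $w$-bit registers and reads positions from the domain states. The first register accumulates $F_j(v(X))$ during a block $X$. When the next block $X'$ begins, this value moves to the second register and the first is reset. During $X'$, the automaton subtracts $F_j(u(X'))$ from the second register, bit by bit. Two flags record whether the current block is linked and whether some linked block has left a nonzero difference.
\end{proof}

\subsection{From Copy Tests to Multi-Tier Goals}

\begin{lemma}\label{lem:gap}
Let $\C\in\{\grd,\rat\}$, and fix an integer $R>\max\{2n,\,1/\eps,\,4(1+\eps)\}$. There is an integer $K\ge0$ with $K+1\ge E_\C/1000$ such that the following holds if $K\ge1$.

Every copy test $\Q$ of sufficiently large width $D$ can be extended to a uniform $n$-tier instance, acyclic if $\Q$ is, in time $O((|\Q|\,2^{D/K})^c)$ for an absolute constant $c$. If $\Q$ has a perfect strategy, then the instance has an adaptive strategy $\sigma^*$ such that
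\[
\pass(\sigma)\le1/R\quad\Longrightarrow\quad(1+\eps)\,U(\sigma)<U(\sigma^*).
\]
Here $\sigma$ ranges over all strategies if $\C=\grd$, and over ratcheting strategies if $\C=\rat$.
\end{lemma}

\begin{proof}
Replace the loop at $\fl{exit}$ by one action with two reactions. One leads to a fresh sink and the other to an \emph{ending}, described below. Every objective will require the ending to be visited. Hence no objective is enforceable up to and including $\fl{exit}$.

The strategy $\sigma^*$ follows a perfect strategy to $\fl{exit}$, continues to a sink, and stops. Every history consistent with it has positive probability. So each such history inside $\Q$ extends under $\sigma^*$ to a passing one, and each that reaches $\fl{exit}$ passes.

\medskip\noindent\emph{The ending for $\grd$.} We use levels $1=n_1<\dots<n_m\le n$, chosen below together with $K$. Put $n_0=0$ and $Y=\sum_{j=1}^m1/n_j$. The ending offers one action, which leads to a sink $\fl{end}_j$ with probability $1/(Yn_j)$. A constant number of copies of the sinks makes this distribution uniform.

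For each $t\in\{1,\dots,m\}$, let $\psi_{1,t},\dots,\psi_{m,t}$ be the formulas of Lemma~\ref{lem:finger} for $k=Kt^3$. A larger $t$ gives a coarser check with a smaller automaton. For $1\le a\le m$, define
\[
\theta_a=\bigvee_{j=a}^{m}\Bigl(\Diamond\fl{end}_j\wedge\bigwedge_{t=j-a+1}^{j}\psi_{j,t}\Bigr).
\]
Passing from $a$ to $a+1$ removes a disjunct and adds conjuncts, so $\theta_{a+1}$ implies $\theta_a$. We obtain a multi-tier goal by setting $\varphi_i=\theta_a$ for $n_{a-1}<i\le n_a$, and $\varphi_i=\fl{false}$ for $i>n_m$.

For a given $t$, the formula $\theta_a$ mentions $\psi_{j,t}$ only if $a\le j\le a+t-1$, hence for at most $t$ values of $j$. Since
\[
\sum_{t\ge1}t\cdot\frac{2D}{Kt^3}<\frac{4D}{K},
\]
the product of their automata gives a \DFA for $\theta_a$ with $O(2^{4D/K})$ states. This proves the time bound.

For a history $h$ ending at $\fl{exit}$, let $T_j(h)$ be the tier obtained by continuing to $\fl{end}_j$. Looping there does not change it. Define the \emph{score} of $h$ as $\sum_jT_j(h)/n_j$. A passing history has $T_j(h)=n_j$ and score $m$. If every other history ending at $\fl{exit}$ has score at most $A$, then
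\[
U(\sigma^*)=\frac{m}{2Y},\qquad U(\sigma)\le\frac{A+m\cdot\pass(\sigma)}{2Y}.
\]
It therefore suffices to arrange
\begin{equation}\label{eq:goal}
(1+\eps)(A+m/R)<m .
\end{equation}
Write $\Lambda=\ln(1+\eps n)/\eps$, so that $E_\grd=1+\Lambda$.

\smallskip\noindent\emph{Case $\eps>1/8$.} Take
\[
m=\lfloor\log_2n\rfloor+1,\qquad n_j=2^{j-1},\qquad K=\Bigl\lfloor\frac{m}{104(1+\eps)}\Bigr\rfloor .
\]
Since $\ln(1+\eps n)\le\eps+m$, we have $\Lambda\le1+9m/(1+\eps)\le1+936(K+1)$. Thus $E_\grd\le1000(K+1)$.

At $\fl{end}_j$, the formula $\theta_a$ requires $a\le j$ and $\psi_{j,j-a+1}$, and it contributes at most $n_a$ to the tier. Substituting $t=j-a+1$ gives
\[
\frac{T_j(h)}{n_j}\le\sum_{t=1}^{j}2^{1-t}\,\mathbf 1[h\models\psi_{j,t}].
\]
If $h$ does not pass, then for each $t$ it satisfies $\psi_{j,t}$ for fewer than $Kt^3$ indices $j$. We can thus take $A=K\sum_{t\ge1}2^{1-t}t^3=52K$. Now $(1+\eps)A\le m/2$ and $(1+\eps)m/R<m/2$, which gives~\eqref{eq:goal}.

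\smallskip\noindent\emph{Case $\eps\le1/8$.} Take $m=\lfloor\Lambda/8\rfloor$ and $K=\lfloor m/2\rfloor$, so that $E_\grd\le17(K+1)$. For $j\ge2$, let $n_j=\lceil n_{j-1}/(1-4\eps)\rceil$. Then $n_j\le(1+8\eps)n_{j-1}+1$, and so
\[
n_m\le\frac{(1+8\eps)^m-1}{8\eps}\le\frac{\exp(\eps\Lambda)-1}{8\eps}\le n .
\]
If $h$ does not pass, it violates $\psi_{j,1}$ for at least $m-K\ge m/2$ indices $j$. For these, $T_j(h)\le n_{j-1}\le(1-4\eps)n_j$. We can thus take $A=(1-2\eps)m$. Since $1/R<\eps$, the left side of~\eqref{eq:goal} is less than $(1-\eps^2)m$.

\smallskip
In both cases $\sigma^*$ is ratcheting. Just before the draw, the highest enforceable objective is $\varphi_1$, which it wins, and at $\fl{end}_j$ it obtains $n_j$. From any history at which the draw is still ahead, one of its plays attains the maximum $n_m$. By $(*)$, it is adaptive.

\medskip\noindent\emph{The ending for $\rat$.} Take $K=\lfloor n/(4(1+\eps))\rfloor$, so that $E_\rat\le5(K+1)$. Let $\psi_1,\dots,\psi_K$ be the formulas of Lemma~\ref{lem:finger} for $k=m=K$.

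The ending is a ladder $\fl{rung}_1,\dots,\fl{rung}_K$, followed by a sink $\fl{top}$. Each rung offers one action with $R$ reactions. At $\fl{rung}_j$, one reaction leads to a sink $\fl{fall}_j$, and the others lead one step up. Write $\fl{at}(p)$ for $\Diamond(p\wedge\neg\Next\fl{true})$, which says that the trace ends in $p$. Set $\varphi_i=\fl{at}(\fl{top})$ for $i>K$, and for $i\le K$ set
\[
\varphi_i=\fl{at}(\fl{top})\ \vee\bigvee_{i<j\le K}\fl{at}(\fl{rung}_j\vee\fl{fall}_j)\ \vee\ \bigl(\fl{at}(\fl{rung}_i)\wedge\neg\psi_i\bigr).
\]
These objectives are nested, and each has a \DFA with $O(2^{2D/K})$ states. The tier is $n$ at $\fl{top}$ and $j-1$ at $\fl{fall}_j$. At $\fl{rung}_j$ it is $j-1$ if $\psi_j$ holds, and $j$ otherwise.

After a passing history, the highest enforceable tier at $\fl{rung}_j$ is $j-1$, and climbing secures it while keeping $\fl{top}$ possible. So $\sigma^*$ is ratcheting, and it is adaptive by $(*)$. Moreover, $U(\sigma^*)\ge\frac n2(1-K/R)\ge n/4$.

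After any other history, some $\psi_j$ fails. If the play reaches $\fl{rung}_j$, then $\varphi_j$ is enforceable by stopping, whereas climbing risks $\fl{fall}_j$. A ratcheting strategy must stop there, so its tier is at most $K$. Thus every ratcheting $\sigma$ with $\pass(\sigma)\le1/R$ satisfies
\[
(1+\eps)\,U(\sigma)\le\tfrac12(1+\eps)(K+n/R)<n/4.\qedhere
\]
\end{proof}

These goals repeat objectives, as the definition allows, but this is inessential. One can divert a small part of the probability of the fresh sink after $\fl{exit}$ to $n$ new sinks with tiers $1,\dots,n$. All objectives then differ. The final inequalities survive, since their slack depends only on $n$ and $\eps$.

\subsection{Verifying a Computation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are in Theorem~\ref{thm:upper}. For the lower bounds, consider a planner with delay $O(N^e)$, $e\ge1$, that is within a factor $1+\eps$ of every adaptive strategy on uniform $n$-tier instances. If $\C=\rat$, assume also that it plays ratcheting strategies. Take $K$ and $R$ from Lemma~\ref{lem:gap}. If $K\le1$, then $e\ge1\ge E_\C/2000$. So assume $K\ge2$.

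Choose a language $L$ decidable in time $O(z^K)$ but not $O(z^{K-1})$, and a one-tape machine deciding it in time $O(z^{2K})$. For an input $x$ of sufficiently large length $z$, put
\[
b=\lceil\log_2z\rceil,\qquad B=3Kb,\qquad T=2^B-1,\qquad D=2B.
\]
In the standard way, the computation is a table $C(t,p)$ over a fixed alphabet $\Gamma$, with $0\le t\le T$ and $p$ taken modulo $2^B$. It obeys a fixed local rule
\[
C(t,p)=f\bigl(C(t-1,p-1),\,C(t-1,p),\,C(t-1,p+1)\bigr).
\]
Row $0$ encodes $x$ in its first $z$ cells and is blank elsewhere. We let the machine finish and remain at cell $0$, so that $C(T,0)$ is one of two symbols $\fl{acc}$ and $\fl{rej}$, according to whether $x\in L$.

\medskip\noindent\emph{The test.} In the copy test $\Q_x$, the agent's first action announces a verdict $g^*\in\{\fl{acc},\fl{rej}\}$. A sequence of \emph{descents} follows. Each starts with the claim $g=g^*$ and consists of rounds of $D+1$ steps.
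\begin{enumerate}
\item In the first step of a round, the agent names $(g_{-1},g_0,g_1)\in\Gamma^3$. If $f(g_{-1},g_0,g_1)\ne g$, the play enters a sink $\fl{dead}$. Otherwise the environment draws $d\in\{-1,0,1\}$, and the claim $g$ becomes $g_d$.
\item The next $D$ steps produce a block. The agent spells an address $u=(t,p)$, with each component written in $B$ bits, least significant first. The domain simultaneously displays $v=(t-1,p+d)$, modulo $2^B$. In the first round of a descent, action preconditions force $u=(T,0)$. In every other round, the block is linked.
\end{enumerate}
If the first component of $v$ is nonzero, the next round begins. Otherwise the descent ends, and the domain compares the claim with the entry $C(v)$ of row $0$. A mismatch leads to $\fl{dead}$. If they match and every draw in this descent was $0$, then one of $R$ reactions leads to $\fl{exit}$. In all remaining cases, a new descent begins.

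The domain does not store addresses. It stores $g^*$, $g$, $d$, the position, the current bits, a carry, and a constant number of flags. To look up row $0$, it also stores the $b$ low bits of the second component of $v$, and whether its other bits are zero. Hence $\Q_x$ has $O(zD)$ states. Since $2^{D/K}\le(2z)^6$, the instance of Lemma~\ref{lem:gap} is built in time $O(z^{c'})$ for an absolute constant $c'$.

\medskip\noindent\emph{A correct verdict.} Suppose the agent announces $C(T,0)$, always names the true table entries, and copies addresses correctly. Then every descent has $T$ rounds, avoids $\fl{dead}$, and reaches $\fl{exit}$ with probability $3^{-T}/R$. This strategy is perfect.

\medskip\noindent\emph{A wrong verdict.} Let $\sigma$ announce $g^*\ne C(T,0)$. Say that a \emph{fault} occurs when the agent stops before $\fl{exit}$, enters $\fl{dead}$, or copies an address incorrectly. A play with a fault does not pass. Condition on any fault-free history at the start of a descent.

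Without a fault, the descent has exactly $T$ rounds. So it reaches $\fl{exit}$ without a fault with probability at most $3^{-T}/R$.

On the other hand, its initial claim is false. If a claim is false and the named triple is consistent with it, then some $g_d$ differs from the corresponding table entry. Drawing such a $d$ in every round keeps the claim false until a fault occurs, at the latest in the comparison with row $0$. Hence the descent contains a fault with probability at least $3^{-T}$.

Let $q_i$ be the probability that the $i$-th descent starts with no earlier fault. The first fault occurs in at most one descent, so $\sum_iq_i3^{-T}\le1$. Therefore
\[
\pass(\sigma)\le\sum_iq_i\,3^{-T}/R\le1/R.
\]

\medskip\noindent\emph{Conclusion.} By Lemma~\ref{lem:gap}, the planner can neither stop immediately nor announce the wrong verdict. Building the instance and computing the planner's first choice thus decides $L$ in time $O(z^{c'e})$. It follows that $c'e>K-1\ge(K+1)/3\ge E_\C/3000$.
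\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
The ratios are achieved by Theorem~\ref{thm:upper}, using pairs of objectives for $\grd$ and $\eps=n$ for $\rat$. Conversely, suppose that a planner with polynomial delay has ratio $\rho(n)\ge1$, and put $\eps=\lceil\rho(n)\rceil$. Then $e_\C(n,\eps)$ is bounded independently of $n$, and by Theorem~\ref{thm:main} so is $E_\C$. This forces $\eps=\Omega(\log n)$ for $\grd$ and $\eps=\Omega(n)$ for $\rat$.
\end{proof}

\subsection{Acyclic Domains}

Plays in $\Q_x$ are extremely long. Two simpler copy tests show that the trade-off also arises without cycles. A \emph{controller} has a finite set of memory states, and it computes its choice and its next memory state from its current memory state and the current domain state. The \emph{Exponential Time Hypothesis} (ETH) states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $D$ variables cannot be decided in time $O(2^{\delta D})$ \citep{IP01}.

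\begin{theorem}
For all $n\ge1$ and all rational $\eps>0$, the following hold.
\begin{enumerate}
\item Consider the exponents $e\ge1$ such that every acyclic $n$-tier instance has a guarded controller with $O(N^e)$ memory states that is within a factor $1+\eps$ of every guarded strategy. Their infimum is $\Theta(E_\grd)$, with absolute constants.
\item Under ETH, the lower bounds of Theorem~\ref{thm:main} hold on uniform acyclic instances, with $c_1$ depending only on $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $K$, $R$ and $c$ from Lemma~\ref{lem:gap}. The lower bounds are trivial if $K=0$, so assume $K\ge1$ when proving them. Then $K\ge E_\C/2000$.

(1) In an acyclic domain, a play reaches a sink within $|S|$ steps unless it stops earlier. From then on, the product in Algorithm~\ref{alg:protect} evolves deterministically under $\mu$. So every play of $\mu$ that stops does so within $|S|+Z$ choices, and this number can replace $MZ$. The strategy of the guarded planner then needs $N^{O(E_\grd)}$ memory states, for the selected automata and the counter.

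For the lower bound, use a test with two blocks separated by one fixed state. In the first block, the environment spells $v$ uniformly at random. In the second, which is linked, the agent spells $u$. The play then goes to $\fl{exit}$. Copying is a perfect strategy. The memory of a controller at the separating state determines $u$, so passing with probability above $1/R$ requires more than $2^D/R$ memory states. Since $|\Q|$ is polynomial in $D$, we have $N=O(2^{2cD/K})$. Hence $e\ge K/(2c)$.

(2) Take a 3-CNF formula with $D$ variables and $O(D^3)$ distinct clauses. The test has one block per clause, separated by single states, and all blocks but the first are linked. In each block, the agent spells an assignment $u=v$. The domain moves to a sink $\fl{dead}$ if this assignment falsifies the clause, and otherwise proceeds, reaching $\fl{exit}$ after the last block.

This test is deterministic and has size polynomial in $D$. It has a passing history, and hence a perfect strategy, exactly if the formula is satisfiable. In that case Lemma~\ref{lem:gap} forces the planner's unique history through the test to pass. Simulating a planner with delay $O(N^e)$ through the test therefore decides satisfiability in time $2^{ceD/K+o(D)}$. ETH gives $e\ge\delta K/c$.
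\end{proof}

\section{Conclusion and Future Work}

We determined, up to absolute constant factors, the exponent of deterministic time needed to approximate the expected tier of a multi-tier goal, given explicit domains and automata. If only the initial guarantee must be enforced, nesting lets about $\log n$ objectives stand in for all $n$ at the loss of a constant factor. Pairs of objectives already give the best order of ratio available in polynomial time. If every new guarantee must be enforced as well, as adaptivity demands, a constant ratio requires an exponent of the same order as the full product.

Several questions remain open. We have not determined the leading constants of the exponents. Our time lower bounds do not cover randomized planners, because they rest on the deterministic time hierarchy. Finally, our hard objectives compute parities over long windows of the trace, and it would be useful to know which common fragments of \LTLf admit better trade-offs.

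\end{document}
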